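# Causal Discovery from Many Small Data Sets with Non-Identical Variable Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear non-Gaussian causal model can be identified from data sets that measure overlapping subsets of its variables, even if the noise distributions differ between them. This guarantee treats the distribution of each data set as known. We ask whether an unlimited number of data sets can compensate for each of them being small. We show that if each data set leaves out $h$ variables, then the number of samples it must contain is $2^{\Theta(h)}$ in the worst case. Below our lower bound, models with opposite causal directions generate *exactly* the same distribution of data, for almost all coefficients. The requirement stays exponential when the noise has $(1-\varepsilon)h$ finite moments across data sets, and falls to $\Theta(h)$ when it has $2h+4$. For almost every fully connected model on $d$ variables, measured a fixed number $k\ge3$ at a time, the required size is $2^{\Theta(d)}$. The lower bounds follow from a necessary and sufficient condition for distribution shifts to conceal a noise term.

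## 1 Introduction

Studies of one system often record different variables on different populations. Huang et al. (2020) showed that such studies can be combined into a unique causal graph if the relations are linear, the noise is non-Gaussian, and the variable sets overlap suitably. Their model shares the causal coefficients across data sets and lets the noise distributions vary freely.

One of their motivations is that individual data sets may be too small to analyze separately. Their identifiability proof, however, applies independent component analysis (ICA) to the exact distribution of each data set. When data sets are small, each new one brings new unknown noise distributions along with its few observations. It is then unclear whether pooling can recover the graph, even in the limit.

In this paper, we determine how large the individual data sets have to be. Let $T$ be the number of samples per data set, and let $h$ be the number of variables that a data set omits. We prove the following.

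- With $T=2^{h+2}$, pooled data determine all the mixing directions that ICA would find from infinitely large data sets. No moment assumption is needed, and the total number of variables plays no role.
- Exponential growth is necessary. With $p$ finite moments and $T<\frac12e^{(h-p)/80}$, an edge's existence, strength and direction can all be unidentifiable, although the conditions of Huang et al. hold.
- With $2h+4$ finite moments, the required size lies between $h$ and $2h+4$.
- For every $T$ and $p$, we characterize exactly when shifts in some noise terms can conceal a further Poisson noise term.

## 2 Motivation and Related Work

Constraint-based methods for overlapping variable sets generally return several candidate graphs (Danks, Glymour, and Tillman 2009; Triantafillou and Tsamardinos 2015). Huang et al. (2020) obtained uniqueness by combining the linear non-Gaussian acyclic model (Shimizu et al. 2006) with overcomplete ICA (Eriksson and Koivunen 2004). Later work treats nonlinear additive models (Suzuki et al. 2026) and general latent structure (Adams, Hansen, and Zhang 2021; Dai et al. 2026). These identifiability results start from population distributions.

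Many small groups with their own nuisance parameters form the setting of Neyman and Scott (1948). Vandermeulen and Scott (2019) found the group size needed to identify a finite mixture. The closest causal result is that of Guo et al. (2023). There, two samples per environment reveal the graph when all variables are measured and the mechanisms vary independently. Bi et al. (2026) study the sample complexity of multi-environment ICA with Gaussian sources. For a single distribution, Schkoda, Robeva, and Drton (2024) handle hidden confounders through cumulants whose order grows with the number of confounders. Anderson et al. (2014) constructed overcomplete ICA models that are exponentially close, though enough data still separate them. Our lower bounds are exact equalities, which no number of data sets overcomes.

The following example shows what is at stake. Let $z_0,\dots,z_h$ be independent root variables, and let

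$$x=\sum_l u_lz_l+e_x,\qquad y=bx+\sum_l v_lz_l+e_y. \tag{1}$$

Each laboratory measures $x$, $y$ and one of the $z_l$. Every confounder is measured somewhere, and for almost all coefficients, one infinitely large data set per $z_l$ identifies the model. Yet infinitely many data sets of size $T<\frac12e^{(h-4)/80}$ may fail to distinguish $x\to y$, $y\to x$ and no edge, even with finite fourth moments.

## 3 Causal Model for Small Data Sets

The $d$ variables satisfy $X=BX+E$, where the graph of $B$ is acyclic. Thus $X=AE$ with $A=(I-B)^{-1}$. A *design* $\mathcal S$ is a family of variable sets whose union is $\{1,\dots,d\}$. We write $A_S$ for the rows of $A$ in $S$, and $A_{S,j}$ for the $j$-th column of $A_S$.

A *noise law* is a tuple $\nu=(\nu_1,\dots,\nu_d)$ of non-Gaussian distributions. Point masses count as Gaussian. A *model* consists of $B$ and, for each $S\in\mathcal S$, a distribution $\Pi_S$ over noise laws. To generate a data set on $S$, draw $\nu\sim\Pi_S$, and then draw $T$ independent copies of $A_SE$ with $E\sim\bigotimes_j\nu_j$. The law $Q_S^T$ of this data set has characteristic function

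$$\hat Q_S^T(t_1,\dots,t_T)=\mathbb E_{\nu}\prod_{s=1}^T\varphi_\nu(t_s),\qquad \varphi_\nu(t)=\prod_j\hat\nu_j(A_{S,j}\cdot t). \tag{2}$$

For an integer $p\ge0$, the model *has $p$ moments* if $\mathbb E_{\nu\sim\Pi_S}\int|e|^p\,d\nu_j(e)<\infty$ for all $S$ and $j$. The case $p=0$ imposes nothing, as in Huang et al. (2020).

**Definition 1.** *$B$ is $(T,p)$-identifiable from $\mathcal S$ if the following holds. Whenever two models with $p$ moments and coefficient matrices $B$ and $B'$ have the same $Q_S^T$ for every $S\in\mathcal S$, we have $B'=B$.*

We call a list of real numbers *generic* if it is algebraically independent over $\mathbb Q$. This excludes only a set of Lebesgue measure zero. Vectors are generic if the list of all their entries is.

**Remark:** Unlimited independent data sets reveal the laws $Q_S^T$ and nothing else. If two models share these laws, no procedure distinguishes them, even one that chooses the next $S\in\mathcal S$ adaptively.

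## 4 Identifiability Conditions

We use the following combination of the theorems of Fréchet, Marcinkiewicz and Cramér. Write $\Delta_s\psi(\tau)=\psi(\tau+s)-\psi(\tau)$.

**Theorem 1** (see Kagan, Linnik, and Rao 1973)**.** *Let $\psi$ be the continuous logarithm, near zero, of the characteristic function of a finite sum of independent real random variables. Suppose that for some $n$, $\Delta_{s_1}\cdots\Delta_{s_n}\psi(\tau)=0$ for all small $\tau,s_1,\dots,s_n$. Then every summand is Gaussian.*

Our assumption is the overlap condition of Huang et al. (2020), with the connectedness of the design made explicit.

**Assumption 1.** *The design has at least two sets. They can be ordered so that each set after the first shares with an earlier set two variables $i,i'$ satisfying $A_{ij}A_{i'k}\ne A_{ik}A_{i'j}$ for all $j\ne k$.*

Consider all $d$, $B$ and $\mathcal S$ that satisfy Assumption 1 and in which each set omits at most $h$ variables. Let $N(h,p)$ be the least $T$ for which $B$ is $(T,p)$-identifiable in all of them.

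**Theorem 2.** *Let $h\ge1$, $p\ge0$ and $\ell=\min\{\lfloor p/2\rfloor,h+2\}$. Then*

$$\max\Big\{h,\ \tfrac12e^{(h-p)/80}\Big\}\ \le\ N(h,p)\ \le\ \max\{1,2\ell\}\,2^{h+2-\ell}.$$

*In particular:*

1. *$N(h,p)=2^{\Theta(h)}$ if $p\le(1-\varepsilon)h$ for a fixed $\varepsilon>0$;*
2. *$h\le N(h,p)\le2h+4$ if $p\ge2h+4$.*

The idea can be read from Eq. (2). A data set of size $T$ lets us evaluate $\hat Q_S^T$ at $T$ points. A noise term with column $a$ depends on these points only through the multiset $\{a\cdot t_s\}_{s\le T}$.

- Suppose two point sets have the same projections on the columns of one model, but different projections on another vector $\alpha$. Comparing them tests for a noise term along $\alpha$. The even and odd vertices of a parallelepiped supply such sets.
- If $T$ is small, the projections on the columns of the missing variables already determine the points. We show that shifts in those variables can then imitate a further noise term exactly.

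### Sufficient Sample Size

The *directions* of a matrix are the lines spanned by its nonzero columns. Vectors $w_1,\dots,w_q$ *cover* a column if it is orthogonal to one of them. For $q\ge1$, a matrix is *$q$-coverable* if for every $\alpha\ne0$ there are $w_1,\dots,w_q$, none orthogonal to $\alpha$, that cover all columns that are not multiples of $\alpha$.

A single column needs one vector. A linearly independent set of columns needs at most two. To see this, extend the set to a basis. If $\alpha$ is a multiple of a basis vector, take the corresponding dual vector. Otherwise take the dual vectors of two nonzero coordinates of $\alpha$. Since $A_S$ has rank $|S|$, it is $(h+2)$-coverable when $S$ omits at most $h$ variables.

**Theorem 3.** *Let $A_S$ be $q$-coverable. Let $0\le\ell\le\min\{q,p/2\}$ be an integer, and let $T\ge\max\{1,2\ell\}2^{q-\ell}$. Suppose $A_S$ and a matrix $A'_S$, with any finite number of columns, give the same $Q_S^T$ under non-Gaussian noise with $p$ moments. Then they have the same directions.*

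The proof combines the classical differencing argument for ICA with a familiar device for exchangeable data: an identity is squared so that it survives mixing.

*Proof.* Fix $\alpha$ and vectors $w_1,\dots,w_q$ not orthogonal to it. We first prove:

$(*)$ If these vectors cover all columns of one of the two matrices, then $\alpha$ does not span a direction of the other.

For $t\in\mathbb R^S$, real $s_{\ell+1},\dots,s_q$ and $\epsilon\in\{0,1\}^{q-\ell}$, put $t_\epsilon=t+\sum_{i>\ell}\epsilon_is_iw_i$. Define

$$R(\varphi)=\begin{cases}\displaystyle\prod_{|\epsilon|\text{ even}}\varphi(t_\epsilon)-\prod_{|\epsilon|\text{ odd}}\varphi(t_\epsilon),&\ell=0,\\[3mm] \displaystyle\Big(\prod_\epsilon\varphi(t_\epsilon)^\ell\Big)\sum_\epsilon(-1)^{|\epsilon|}\,\partial_{w_1}\cdots\partial_{w_\ell}\log\varphi(t_\epsilon),&\ell\ge1.\end{cases}$$

The denominators cancel, so $R$ is a polynomial in values and derivatives of $\varphi$. Because $\overline{\varphi(t)}=\varphi(-t)$, so is $|R|^2$. Each monomial of $|R|^2$ has $\max\{1,2\ell\}2^{q-\ell}\le T$ factors and total derivative order $2\ell\le p$. By Eq. (2) and dominated convergence, $\mathbb E|R(\varphi_\nu)|^2$ is a fixed linear combination of values of derivatives of $\hat Q_S^T$. It is therefore the same in both models.

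In the model whose columns are all covered, $R(\varphi_\nu)=0$. Indeed, a factor $\hat\nu_j(a\cdot t)$ with $a\cdot w_i=0$ has zero derivative along $w_i$ if $i\le\ell$, and is unchanged by flipping $\epsilon_i$ if $i>\ell$. If some factor vanishes at some $t_\epsilon$, replace each $\hat\nu_j$ by $\hat\nu_j+\delta$ and let $\delta\to0$.

Hence in the other model, almost surely $R(\varphi_\nu)=0$ for all rational $(t,s)$, and so for all $(t,s)$ by continuity. Fix such a $\nu$. Near zero we may take logarithms. Integrating along $w_1,\dots,w_\ell$ then gives

$$\Delta_{s_1w_1}\cdots\Delta_{s_qw_q}\log\varphi_\nu(t)=0$$

for all small $t$ and $s$. For each column that is not a multiple of $\alpha$, take one more difference along a vector orthogonal to that column but not to $\alpha$. Only the columns of the form $c_j\alpha$ remain. Theorem 1, applied to $\sum_jc_je_j$, forces every $c_j$ to be zero. This proves $(*)$.

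Apply $(*)$ to each $\alpha$ outside the directions of $A_S$. It shows that every direction of $A'_S$ is a direction of $A_S$. If $\alpha$ spanned a direction of $A_S$ but not of $A'_S$, its covering vectors would then cover all of $A'_S$, contradicting $(*)$. □

### Necessary Sample Size

For $r\ge2$, put $D=\binom{p+r-1}{p}-1$. We say that $T$ is *small for $(h,r,p)$* if

$$\binom{T+r-1}{T}\le h\qquad\text{or}\qquad 2T<\exp\frac{h-D}{40r}. \tag{3}$$

For $r=2$, this means $T<h$ or $2T<e^{(h-p)/80}$.

**Theorem 4.** *Let $A^1,\dots,A^n$ be mixing matrices of acyclic models that differ only in columns $x$ and $y$. Suppose that for each $S\in\mathcal S$ there are a set $Z_S$ of $h$ variables outside $S\cup\{x,y\}$, generic vectors $(a_z)_{z\in Z_S}$ in $\mathbb R^r$, and a linear map $L:\mathbb R^r\to\mathbb R^S$ such that:*

1. *$A^1_{S,z}=La_z$ for all $z\in Z_S$;*
2. *the image of $L$ contains every $A^i_{S,x}$ and $A^i_{S,y}$.*

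*If $T$ is small for $(h,r,p)$, then there are models with these matrices and $p$ moments that all have the same $Q_S^T$ for every $S$. In these models, every noise term outside $Z_S$ is Poisson(1) in every data set on $S$.*

The proof is given in Section 5.

**Corollary 1.** *Let the edge coefficients be generic.*

1. *In any acyclic graph, let $y\ne x$ be a variable that is not an ancestor of $x$. Suppose each $S$ omits $h$ variables that have the same set of $r$ children, including $x$ and $y$. If $T$ is small for $(h,r,p)$, the coefficient $b_{yx}$ is not identifiable.*
2. *Fix $k\ge3$ and $p$. For the complete acyclic graph on $d>k$ variables and the design of all $k$-element sets, the least $T$ for which $B$ is $(T,p)$-identifiable is $2^{\Theta(d)}$.*

*Proof.* Add $\delta$ times column $y$ of $A$ to column $x$. This replaces $b_{yx}$ by $b_{yx}+\delta$, and $b_{yw}$ by $b_{yw}-\delta b_{xw}$ for each parent $w$ of $x$. The new graph is acyclic. We apply Theorem 4 to these two matrices.

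For part 1, let $C$ be the common set of children. From $A=I+AB$ we get $A_{S,z}=\sum_{c\in C}b_{cz}A_{S,c}$ for each of the $h$ omitted variables $z$. Take $a_z=(b_{cz})_{c\in C}$, and let $L$ have columns $A_{S,c}$.

For part 2, number the variables in causal order, and take $x=d-1$ and $y=d$. The entries of $A$ below the diagonal are generic, since they and the coefficients are integer polynomials in each other. The set $\{1,\dots,d-2\}\setminus S$ contains an interval of length $h=\lceil(d-k-2)/(k+1)\rceil$. Let $C$ consist of the members of $S$ after that interval. In $A_S$, the columns of the interval are generic vectors of $\mathbb R^C$, and columns $x$ and $y$ also lie in $\mathbb R^C$. Pad the former with further generic coordinates to reach dimension $r=k$, and let $L$ be the coordinate projection. Theorem 4 gives the lower bound.

The sets containing $x$ and $y$ form a design satisfying Assumption 1. The upper bound of Theorem 2, proved next, shows that $T=2^{d-k+2}$ suffices. □

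*Proof of Theorem 2.* For the upper bound, Assumption 1 implies that each $A_S$ has $d$ distinct directions. By Theorem 3 with $q=h+2$, any competing model has $A'_S=A_SM_S$ for a scaled permutation matrix $M_S$. If $S$ and $S'$ share a pair of variables as in Assumption 1, comparing those two rows gives $M_S=M_{S'}$. Hence $A'=AM$ for a single $M$, and $I-B'=M^{-1}(I-B)$. The left side has unit diagonal. A nontrivial permutation in $M$ would therefore produce a cycle in the graph of $B$. So $M$ is diagonal, and then $M=I$.

For the lower bound, take Eq. (1) with generic coefficients and the sets $\{x,y,z_l\}$. Rows $x$ and $y$ satisfy Assumption 1. Apply part 1 of Corollary 1 with $r=2$. □

**Remark:** In Eq. (1), we may also keep the columns of the $z_l$ and replace columns $x$ and $y$ by $(1,0)$ and $(c,1)$ in the coordinates $(x,y)$. This is an acyclic model with $y\to x$, and Theorem 4 applies to it as well. This proves the claim in Section 2.

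## 5 Concealing a Noise Term

Let $a_1,\dots,a_h$ span $\mathbb R^r$, and let $\alpha\in\mathbb R^r$. For a tuple $\nu$ of $h$ distributions and $t=(t_1,\dots,t_T)\in(\mathbb R^r)^T$, put

$$\Psi_\nu(t)=\prod_{s=1}^T\prod_{j=1}^h\hat\nu_j(a_j\cdot t_s),\qquad f(t)=\sum_{s=1}^Te^{\mathrm i\alpha\cdot t_s}.$$

Then $e^{f-T}$ is the characteristic function of $T$ independent Poisson(1) multiples of $\alpha$. We say that $\alpha$ is *$(T,p)$-concealed* if there are random tuples $\nu^-$ and $\nu^+$ with $p$ moments such that

$$e^{f-T}\ \mathbb E\Psi_{\nu^-}=\mathbb E\Psi_{\nu^+}. \tag{4}$$

The left side describes data sets that contain a noise term along $\alpha$. The right side describes data sets that use only $a_1,\dots,a_h$.

Let $f_i$ be smooth functions on finitely many subspaces $V_i\subseteq\mathbb R^n$. We call them *$p$-compatible* if for each $u\in\mathbb R^n$ there is one polynomial $P$ such that

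$$f_i(v)-P(v)=O(|v-u|^{p+1})\quad\text{as }v\to u\text{ in }V_i$$

for every $i$ with $u\in V_i$. At each $u$, this is a linear condition on the derivatives of the $f_i$ of order at most $p$.

Define $U(t)=(a_j\cdot t_s)_{j,s}\in\mathbb R^{h\times T}$. This map is injective. Let $\Gamma$ be the group that permutes the entries within each row separately. For $g\in\Gamma$, let $V_g$ be the image of $gU$, and define $f_g(gU(t))=f(t)$.

**Theorem 5.** *The vector $\alpha$ is $(T,p)$-concealed if and only if $(f_g)_{g\in\Gamma}$ is $p$-compatible. In that case the distributions in $\nu^\pm$ can be taken finitely supported. Moreover:*

1. *$\alpha$ is $(T,0)$-concealed if and only if, for any $T$ points, the multisets $\{a_j\cdot t_s\}_s$, $j\le h$, determine the multiset $\{\alpha\cdot t_s\}_s$;*
2. *if $\alpha^{\otimes T}\in\operatorname{span}_j\{a_j^{\otimes T}\}$, then $\alpha$ is $(T,p)$-concealed for every $p$, and for $p\ge T$ this condition is also necessary.*

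We need two lemmas, proved in the supplementary material. The first is an extension result in the spirit of Whitney (1934).

**Lemma 1.** *Let $(f_i)$ be $p$-compatible, and let each $f_i$ be a finite linear combination of functions $e^{\mathrm i\xi\cdot v}$. Then there is a complex measure $\lambda$ on $\mathbb R^n$ with $\int(1+|x|)^p\,d|\lambda|<\infty$ and $\hat\lambda=f_i$ on every $V_i$.*

**Lemma 2.** *Let $a_1,\dots,a_h\in\mathbb R^r$ be generic, with $r\ge2$. Given a smooth function on $\mathbb R^r$ and fewer than $\exp((h-D)/(40r))$ points, there are smooth $\gamma_j$ such that $\sum_j\gamma_j(a_j\cdot t)$ matches its derivatives of orders $0,\dots,p$ at these points.*

Lemma 2 is related to the reconstruction of point sets from projections (Rényi 1952). Matoušek, Přívětivý, and Škovroň (2008) proved that $h$ generic projections determine planar sets of size $2^{\Omega(h/\log h)}$. We need derivatives and general $r$, so we give a separate proof.

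*Proof of Theorem 5.* Suppose $(f_g)$ is $p$-compatible. Lemma 1 gives $\lambda$ with $\hat\lambda(gU(t))=f(t)$ for all $g$ and $t$. Since $f(-t)=\overline{f(t)}$, we may replace $\lambda$ by its real part. Averaging over $\Gamma$ gives

$$f(t)=\int\prod_{j=1}^h\Big(\frac1{T!}\sum_{\sigma}\prod_{s=1}^Te^{\mathrm ix_{j\sigma(s)}\,a_j\cdot t_s}\Big)\,d\lambda(x),$$

where $\sigma$ ranges over the permutations of $\{1,\dots,T\}$. Apply to each bracket the inclusion–exclusion identity

$$\sum_\sigma\prod_sz_{\sigma(s),s}=\sum_{\emptyset\ne J\subseteq\{1,\dots,T\}}(-1)^{T-|J|}\prod_s\sum_{m\in J}z_{m,s}.$$

The sum $\sum_{m\in J}e^{\mathrm ix_{jm}\tau}$ is $|J|$ times the characteristic function of the empirical distribution of $(x_{jm})_{m\in J}$. Consequently

$$f=\int\Psi_\nu\,d\Lambda$$

for a finite signed measure $\Lambda$ on the parameters $(x,J_1,\dots,J_h)$. Each parameter specifies a tuple $\nu$ of finitely supported distributions on $[-|x|,|x|]$, and $\int(1+|x|)^p\,d|\Lambda|<\infty$. Setting $t=0$ shows that $\Lambda$ has total mass $T$.

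Write $\Lambda=\Lambda^+-\Lambda^-$ with $\Lambda^\pm$ its positive and negative parts. Draw a Poisson process with intensity $\Lambda^\pm$, and let $\nu^\pm$ be the coordinatewise convolution of its tuples. An empty convolution is the point mass at zero. Convolution multiplies the functions $\Psi_\nu$, so

$$\mathbb E\Psi_{\nu^\pm}=\exp\int(\Psi_\nu-1)\,d\Lambda^\pm.$$

The ratio of these two expressions is $e^{f-T}$, which proves Eq. (4). The supports in $\nu^\pm$ are finite, and their radius is at most the sum of $|x|$ over the process. That sum is compound Poisson with a finite $p$-th moment.

Conversely, suppose Eq. (4) holds. The functions $G^\pm(u)=\mathbb E\prod_{j,s}\hat\nu_j^\pm(u_{js})$ are $\Gamma$-invariant, of class $C^p$, and equal to one at zero. Near zero, $T+\log G^+-\log G^-$ therefore extends every $f_g$. Its Taylor polynomials give compatibility at all small $u$, because the $f_g$ are smooth. Along a ray $\{cu:c>0\}$, the set of subspaces containing $cu$ is constant. Compatibility is thus a fixed linear condition on derivatives that are analytic in $c$, so it holds on the whole ray.

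For part 1, 0-compatibility says that $f(t)=f(t')$ whenever $t$ and $t'$ have the same multisets of projections on every $a_j$. Applying this to $ct$ and $ct'$ for all real $c$ shows that their projections on $\alpha$ agree. The converse is immediate.

For part 2, we may assume $\alpha\ne0$. Contracting with a vector not orthogonal to $\alpha$ gives $\alpha^{\otimes m}\in\operatorname{span}_j\{a_j^{\otimes m}\}$ for $1\le m\le T$. So $\sum_s(\alpha\cdot t_s)^m$ is a linear combination of power sums of the rows of $U(t)$. By Newton's identities, the power sums with $m>T$ are polynomials in those with $m\le T$. Every Taylor polynomial of $f$ at zero is therefore a $\Gamma$-invariant polynomial in $U(t)$, and so defines a compatible family. These polynomials converge to $f$ with all derivatives. Hence $(f_g)$ is $p$-compatible for every $p$.

Finally, suppose Eq. (4) holds with $p\ge T$. Let $\kappa$ be a form of degree $T$ that vanishes at every $a_j$. For a characteristic function $\varphi$, the quantity $\kappa(\partial)\log\varphi(0)$ is a combination of products of at most $T$ moments of total order $T$. Its mean across data sets is thus determined by the law of $T$ samples. It equals $\mathrm i^T\kappa(\alpha)$ on the left of Eq. (4) and zero on the right. So $\kappa(\alpha)=0$ for all such $\kappa$, which is the span condition. □

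*Proof of Theorem 4.* We first show that if $T$ is small, then generic $a_1,\dots,a_h$ conceal every $\alpha\in\mathbb R^r$. Both cases of Eq. (3) give $h\ge r$, so the $a_j$ span $\mathbb R^r$. In the first case, the $a_j^{\otimes T}$ span all symmetric tensors, and part 2 of Theorem 5 applies.

In the second case, suppose $u=gU(t)=g'U(t')$. By Lemma 2, any function on the at most $2T$ points of $t$ and $t'$ has the form $\sum_j\gamma_j(a_j\cdot{})$. Its sums over $t$ and over $t'$ are then equal, so $t$ and $t'$ are the same multiset. Now choose $\gamma_j$ that match $v\mapsto e^{\mathrm i\alpha\cdot v}$ to order $p$ on this multiset. The $\Gamma$-invariant function $(v_{js})\mapsto\sum_{j,s}\gamma_j(v_{js})$ agrees to order $p$ at $u$ with every $f_g$ such that $u\in V_g$. Its Taylor polynomial shows compatibility, and Theorem 5 applies.

Fix $S$. Choose a preimage under $L$ of each of the $2n$ columns $A^i_{S,x}$ and $A^i_{S,y}$. Take independent tuples $\nu^\pm$ for each preimage. In model $i$, start with Poisson(1) noise for every variable. Convolve the noise of $Z_S$ with $\nu^-$ for the two columns of model $i$, and with $\nu^+$ for the other $2n-2$ columns.

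By Eq. (4), evaluated at $L^{\mathsf T}t_1,\dots,L^{\mathsf T}t_T$, the function $\hat Q_S^T$ is the product of all $2n$ factors $\mathbb E\Psi_{\nu^+}$ and the Poisson factors of the columns other than $x$ and $y$. It does not depend on $i$. All noise distributions are discrete and nondegenerate, hence non-Gaussian, and the models have $p$ moments. □

## 6 Extensions to More General Cases

### Confounding Cases

Theorems 3 and 4 do not use the fact that every variable is measured somewhere. They therefore hold when $h$ also counts confounders that are never measured.

For example, let all data sets measure the same pair $\{x,y\}$, with $h$ hidden root confounders that have generic coefficients. With $T\ge2^{h+2}$, the directions are identified. This leaves finitely many candidate effects, as in Hoyer et al. (2008). If $T$ is small for $(h,2,p)$, then for any prescribed finite list of effects, in either causal direction, some distribution of data is consistent with all of them.

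### Cyclic Cases

If $I-B$ is invertible, then $A_S$ still has rank $|S|$, and Theorem 3 applies with $q=h+2$. Under Assumption 1, the sufficient sample sizes of Theorem 2 thus determine $A$ up to column permutation and scaling. This is the information from which Huang et al. (2020) identify stable models with disjoint cycles.

## 7 Conclusions

When noise distributions shift freely, the number of data sets cannot replace their size. Without moment assumptions, the required size is exponential in the number $h$ of missing variables, and no fixed number of moments changes this. With $2h+4$ moments it becomes linear.

Our results concern identifiability and give no estimation rates. The lower bounds hold for almost all coefficients, but they use specially constructed shifts, which in the overlapping case depend on the set of measured variables. Two questions remain open: the base of the exponential, and the position of the transition between roughly $h$ and $2h$ moments.

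## Supplementary Material

### A. Proof of Lemma 1

For $F=\hat\lambda$, put $\|F\|=\int(1+|x|)^p\,d|\lambda|$. The functions of finite norm form a Banach algebra $\mathcal B$. It contains $e^{\mathrm i\xi\cdot v}$, with norm $(1+|\xi|)^p$, and all smooth compactly supported functions. Composition with an orthogonal projection preserves membership in $\mathcal B$. For $c\ge1$, we have $\|F(c\,\cdot)\|\le c^p\|F\|$.

Compatibility is preserved by linear combinations, dilations, multiplication by a smooth function on $\mathbb R^n$, passage to subfamilies, and restriction to a subspace. It is also preserved by translations along $\bigcap_iV_i$ and by integrals of such translates.

**Step 1: compact support.** We claim that for any subspaces $V_1,\dots,V_N\subseteq\mathbb R^n$ and radius $R$, there are constants $C$ and $K$ with the following property. Every smooth compatible family supported in the ball of radius $R$ has a common extension $F$ with $\|F\|\le C\max_i\|f_i\|_{C^K}$.

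We use induction on $n+N$. The cases $n=0$ and $N=0$ are trivial. Let $W=\bigcap_iV_i$.

*Suppose $W\ne0$.* Write points as $w+v$ with $w\in W$ and $v\in W^\perp$. Expansion in a Fourier series on a large cube in $W$ gives

$$f_i(w+v)=\chi(w)\sum_\xi e^{\mathrm i\xi\cdot w}f_{i,\xi}(v).$$

Here $\chi$ is a smooth cutoff supported in the cube and equal to one for $|w|\le R$. Each family $(f_{i,\xi})_i$ is compatible on $W^\perp$. Integration by parts gives

$$\|f_{i,\xi}\|_{C^K}\le C(1+|\xi|)^{-n-p-1}\|f_i\|_{C^{K+n+p+1}}.$$

Extend each family by induction and substitute the extensions into the series. It converges in $\mathcal B$ with the required bound.

*Suppose $W=0$.* Choose a polynomial of degree at most $p$ that witnesses compatibility at zero and depends linearly on the derivatives of the $f_i$ there. Subtract its product with a fixed cutoff. We may then assume that these derivatives vanish up to order $p$.

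Choose a smooth $\eta$, supported in a compact annulus that excludes zero, with $\sum_{m\ge0}\eta(2^mv)=1$ for $0<|v|\le R$. The families $f_{i,m}(v)=\eta(v)f_i(2^{-m}v)$ are compatible. For $K\ge p+1$, Taylor's theorem gives

$$\|f_{i,m}\|_{C^K}\le C\,2^{-m(p+1)}\|f_i\|_{C^K}.$$

The complements of the $V_k$ cover the annulus. So there are smooth compactly supported $\zeta_k$ that vanish on $V_k$ and sum to one on the annulus. By induction, extend $(f_{i,m})_{i\ne k}$ to $F_{k,m}$. Then $F_m=\sum_k\zeta_kF_{k,m}$ equals $f_{i,m}$ on every $V_i$.

The series $\sum_mF_m(2^m\cdot)$ therefore extends all the $f_i$. Its $m$-th term has norm at most $C\,2^{mp}2^{-m(p+1)}\max_i\|f_i\|_{C^K}$. This proves the claim.

**Step 2: the given family.** Let $\chi_i$ be a smooth compactly supported function of the projection onto $V_i^\perp$, equal to one on $V_i$. For a nonempty index set $I$, put $W_I=\bigcap_{i\in I}V_i$ and $\rho_I=\prod_{i\in I}\chi_i$. Then $\rho_I$ is invariant along $W_I$ and compactly supported on $W_I^\perp$.

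For $i\in I$, $w\in W_I$ and $v\in V_i\cap W_I^\perp$, write $f_i(w+v)=\sum_\xi e^{\mathrm i\xi\cdot w}f_{i,\xi}(v)$. The sum is over a finite subset of $W_I$ common to all $i\in I$. Distinct exponentials are linearly independent. Hence $f_{i,\xi}$ is a finite combination of translates of $f_i$ along $W_I$, with translations and coefficients independent of $i$.

So $(\rho_If_{i,\xi})_{i\in I}$ is compatible and compactly supported on $W_I^\perp$. Extend it by Step 1, multiply by $e^{\mathrm i\xi\cdot w}$, and sum over $\xi$. This gives $F_I\in\mathcal B$ equal to $\rho_If_i$ on $V_i$ for each $i\in I$. Put

$$F=\sum_{I\ne\emptyset}F_I\prod_{k\notin I}(1-\chi_k)\in\mathcal B.$$

On $V_i$, the terms with $i\notin I$ vanish. The others sum to $f_i\prod_{k\ne i}(\chi_k+1-\chi_k)=f_i$. □

### B. Proof of Lemma 2

For a finitely supported positive measure $\mu$ of mass $|\mu|$, define

$$H(\mu)=\sum_u\mu(u)\ln\frac{|\mu|}{\mu(u)},\qquad b(\mu)=|\mu|-\max_u\mu(u),\qquad \omega(\mu)=b(\mu)\ln\frac{e|\mu|}{b(\mu)},$$

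with $\omega=0$ when $b=0$. Since $H\ge b$ and $H\ge b\ln(|\mu|/b)$, we have $b\le\omega\le2H$.

Fix rational linear forms $y_1,\dots,y_{2r-2}$ on $\mathbb R^r$, any $r$ of which are independent. Write $y_i\mu$ for the image of $\mu$ under $y_i$, and put

$$\Phi(\mu)=4\sum_iH(y_i\mu)+12H(\mu)-6\omega(\mu).$$

Then $0\le\Phi(\mu)\le(8r+4)H(\mu)\le10rH(\mu)$.

A *matching* assigns nonnegative weights to unordered pairs of distinct points, with total weight at most $\mu(u)$ at each $u$. It is a *$j$-matching* if all its pairs satisfy $a_j\cdot u=a_j\cdot v$.

**Step 1: a splitting inequality.** Let $u\mapsto u'$ be a nonconstant map from the support of $\mu$ to $\mathbb R^r$ such that, for every $i$, $y_i(u)=y_i(v)$ implies $y_i(u')=y_i(v')$. Let $\mu'$ be the image measure. Let $\mu_c$ be the restrictions of $\mu$ to the fibers, which we call clusters. Let $y$ be one of the $y_i$, and suppose a matching of weight $m$ uses only pairs with

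$$u'\ne v',\qquad y(u)\ne y(v),\qquad y(u')=y(v').$$

We claim that

$$\Phi(\mu)\ge\Phi(\mu')+\sum_c\Phi(\mu_c)+m. \tag{5}$$

Normalize $|\mu|=1$. Draw $Z\sim\mu$, let $Z'$ be its image, and put $Y=y(Z)$ and $Y'=y(Z')$. The chain rule gives $H(\mu)=H(\mu')+\sum_cH(\mu_c)$. It also gives

$$H(y\mu)-H(y\mu')-\sum_cH(y\mu_c)=I(Y;Z'\mid Y')=:I.$$

The corresponding differences for the other $y_i$ are nonnegative for the same reason. It therefore suffices to show $m\le4I+6\Omega$, where $\Omega=\omega(\mu')+\sum_c\omega(\mu_c)-\omega(\mu)$.

Let a heaviest cluster $\mu_0$ have mass $1-a$. Put $b_0=b(\mu_0)$ and $\beta=\sum_cb(\mu_c)$. Every pair has an endpoint outside this cluster, so $m\le a$. Also $b(\mu)\le a+b_0\le1$, and $z\ln(e/z)$ increases on $[0,1]$. Hence

$$\Omega\ge a\ln\Big(1+\frac{b_0}a\Big)+b_0\ln\frac{(1-a)(a+b_0)}{b_0}+\beta-b_0.$$

The first term is at least $\min\{a,b_0\}\ln2$. The second is nonnegative, because $(1-a)(a+b_0)-b_0=a(1-a-b_0)\ge0$. Thus $\Omega\ge\min\{a,\beta\}\ln2$.

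Next, mark a heaviest point in each cluster. Let $\mathcal E$ be the event that $Y$ differs from the value of $y$ at the marked point of cluster $Z'$. Let $P$ be the law of $(Y,Z')$. Let $Q$ be the law that makes them independent given $Y'$, with the same conditional marginals and the same law of $Y'$. Then $I=\mathrm{KL}(P\|Q)$ and $P(\mathcal E)\le\beta$.

Pairs of two marked points have total weight at least $m-\beta$. Each such pair has an endpoint $u$ with $\Pr(Y=y(u)\mid Y'=y(u'))\le\frac12$. These endpoints have total mass at least $m-\beta$, so $Q(\mathcal E)\ge(m-\beta)/2$. Apply the variational inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_P\phi-\mathbb E_Q(e^\phi-1)$ with $\phi=-(\ln2)\mathbf 1_{\mathcal E}$. It gives

$$I\ge\frac{m-\beta}4-\beta\ln2,$$

and hence $m\le4I+4\beta$. Together with $m\le a$, this yields $m\le4I+4\min\{a,\beta\}\le4I+6\Omega$. This proves Eq. (5).

**Step 2: a bound on matchings.** We claim that for generic $a_1,\dots,a_h$ and $j$-matchings of weights $m_j$,

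$$\sum_{j\le h}m_j\le2\Phi(\mu). \tag{6}$$

We use induction on $h$. The case $h=0$ is $\Phi\ge0$.

At most $r-1$ of the $y_i$ vanish on a given nonzero vector. So for some $y=y_i$, the pairs with $y(u)\ne y(v)$ carry weight $m\ge m_h/2$ in the $h$-matching. Discard its other pairs.

Extend $y$ to a rational basis of the linear forms, and let $s_1,\dots,s_r$ be the coordinates of $a_h$ in this basis. Put $\theta=s_2/s_1$. Let $\mathbb F\subset\mathbb R$ be the field generated by the entries of $a_1,\dots,a_{h-1}$ and the ratios $s_3/s_2,\dots,s_r/s_2$. Then $\theta$ is transcendental over $\mathbb F$, and $a_h$ is proportional to $y+\theta z$ for a linear form $z$ over $\mathbb F$.

Choose an $\mathbb F(\theta)$-linear map $\mathbb R\to\mathbb F(\theta)$ that is injective on the finitely many numbers $y_i(u)$. Such a map exists because the field is infinite. Applied to all coordinates, it preserves $\Phi$ and all the matching conditions. We may therefore assume that the points lie in $\mathbb F(\theta)^r$.

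For such measures, we prove $\sum_{j<h}m_j+2m\le2\Phi(\mu)$ by a second induction, on the number of points. A single point is trivial. Otherwise, translate and rescale so that all points lie in $\mathbb F[\theta]^r$ and are not all congruent modulo $\theta$. Let $u'\in\mathbb F^r$ be the constant term of $u$. There are three kinds of pairs.

- Pairs within a cluster contribute at most $2\Phi(\mu_c)$ for that cluster, by the second induction.
- Pairs between clusters with $j<h$ induce $j$-matchings of $\mu'$. They contribute at most $2\Phi(\mu')$, by the first induction.
- Pairs between clusters with $j=h$ satisfy $y(u-v)=-\theta z(u-v)$, so $y(u')=y(v')$. By Eq. (5), their weight is at most $\Phi(\mu)-\Phi(\mu')-\sum_c\Phi(\mu_c)$, and it is counted twice.

Adding these bounds completes both inductions and proves Eq. (6).

**Step 3: interpolation.** We argue by duality, as is usual for ridge interpolation (Braess and Pinkus 1993). Suppose interpolation fails on some finite set. Then a nonzero functional $\phi\mapsto\sum_c(M_c(\partial)\phi)(c)$ annihilates every $\gamma(a_j\cdot t)$. Here $c$ ranges over the set, and the $M_c$ are polynomials of degree at most $p$.

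Let $k$ be their largest degree, and let $M_c^*$ be their homogeneous parts of degree $k$. Let $W=\{c:M_c^*\ne0\}$. Take $\gamma$ equal to $(\tau-\tau_0)^k/k!$ near $\tau_0$, and zero near the other values $a_j\cdot c$. This gives

$$\sum_{c\in W:\ a_j\cdot c=\tau_0}M_c^*(a_j)=0\qquad\text{for all }j\text{ and }\tau_0.$$

Any $\binom{k+r-1}{k}$ generic points impose independent conditions on forms of degree $k$, since the relevant determinant is a nonzero integer polynomial. So each nonzero $M_c^*$ vanishes at no more than $D$ of the $a_j$. For at least $h-D$ values of $j$, each $c\in W$ therefore shares its value $a_j\cdot c$ with another point of $W$.

Let $\mu$ be the counting measure on $W$. Within each level set of $a_j$ of size $n\ge2$, give every pair weight $1/(n-1)$. This defines $j$-matchings of total weight at least $|W|(h-D)/2$. By Eq. (6),

$$\frac{|W|(h-D)}2\le20r\,|W|\ln|W|.$$

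Hence $|W|\ge\exp((h-D)/(40r))$, which proves the lemma. □
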